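\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,algorithm,algpseudocode}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\ub}{\mathrm{ub}}
\newcommand{\x}{\mathbf{x}}

\begin{document}
\begin{frontmatter}

\title{{\bf Distributed Convex Optimization With Coupling Constraints:
Nearly Optimal Broadcast Communication When Agents Outnumber Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much $m$ agents must communicate to minimize a sum of private convex costs over compact convex local sets, subject to $p$ coupling equality constraints. Bounds on the constraint terms and on a dual solution are known, and only communication is counted. We give a deterministic dual method that reaches normalized primal-dual accuracy $\epsilon$ after the agents announce $O((p+m\ln m)\ln(1/\epsilon))$ local solutions, together with $O(mp\ln(1/\epsilon))$ scalars. The classical cutting-plane method collects of order $mp\ln(1/\epsilon)$ local solutions. No smoothness or strong convexity is assumed. On a shared broadcast channel, a refinement uses $O(p(p+m\ln m)\ln(mp)\ln(mp/\epsilon))$ bits in total. For $m\ge p$ and $\epsilon\le 1/(144m)$ this is optimal among all protocols, randomized or not, up to a factor $O(\ln^2m)$. Over $B$-strongly connected time-varying directed graphs, with labeled agents that know $m$ and $B$, the method needs $O(mB(p+m\ln m)\ln(1/\epsilon))$ rounds, with messages of $p+O(1)$ numbers.
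\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

In economic dispatch, network utility maximization and distributed predictive control, many agents with private costs share a limited number of resources. Such problems are usually decomposed by prices. Each agent solves a local problem at the current price, and the agents then communicate to correct the price. Local problems are solved in parallel, while every message uses a common medium and discloses private data. It is therefore natural to ask how much must be communicated.

One line of work combines dual decomposition with consensus. Falsone et al.\ \cite{falsone} proved convergence with doubly stochastic weights. Gu, Wu, Li and Guo \cite{gu} used the push-sum protocol of \cite{nedic} to handle time-varying directed graphs, and gave error bounds of order $\ln t/\sqrt t$. In their method each of the $m$ agents sends a vector in $\R^p$ in every round, where $p$ is the number of coupling constraints. Kim and Ahn \cite{kim} recently treated strongly convex costs on such graphs. With a coordinator, Dubois-Taine et al.\ \cite{dubois} reach accuracy $\epsilon$ with $O(\epsilon^{-2}+m\epsilon^{-2/3})$ local solutions.

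For general convex costs, a logarithmic dependence on $1/\epsilon$ is obtained by cutting-plane methods \cite{ny}, with primal recovery as in \cite{dw,nor}. They use $O(p\ln(1/\epsilon))$ prices and hear from every agent at each price. This amounts to $mp$ vectors, or $mp^2$ numbers, up to logarithmic factors. Dong et al.\ \cite{dong} showed that about $\sum_id_i\ln(1/\epsilon)$ subgradients suffice to minimize a sum whose $i$th term depends on $d_i$ coordinates. Ghadiri et al.\ \cite{ghadiri} turned this into a broadcast protocol that uses about $\sum_id_i^2$ numbers. When every agent takes part in every constraint, these bounds are again $mp$ vectors and $mp^2$ numbers, and we know of no better published bound for general convex costs at high accuracy. For two agents, the study of this question goes back to Tsitsiklis and Luo \cite{tl}. For linear systems and linear programs, see \cite{vww,ghadiri}.

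In this paper we show that the product $mp$ can be replaced by the sum $m+p$, up to logarithmic factors. The contributions are as follows.

i) \emph{Few local solutions need to be announced.} We give a deterministic algorithm that uses $O(p\ln(1/\epsilon))$ prices, as a cutting-plane method does, but in which only $O((p+m\ln m)\ln(1/\epsilon))$ local solutions are announced. It returns a primal solution as well as a price. If $m\ge p$, the average agent announces $O(\ln m\ln(1/\epsilon))$ of its solutions, however large $p$ is.

ii) \emph{The broadcast complexity is determined for $m\ge p$.} For $\epsilon\le1/(144m)$, the number of bits needed on a shared channel is $mp\ln(1/\epsilon)$, up to a factor $O(\ln^2m)$. Solving the whole problem thus costs little more than adding up the agents' demands once to the same accuracy.

iii) \emph{Time-varying directed graphs.} For labeled agents that know $m$ and the connectivity constant $B$, the algorithm converges geometrically, in a number of rounds that is polynomial in $m$, $p$ and $B$. Out-degrees are not needed.

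The method draws on several known ideas. The gap is reduced in phases, as in level methods \cite{lnn}. Subtracting a stored affine function from each term recalls variance reduction \cite{svrg}, and letting only the violated agents speak recalls Clarkson's algorithm \cite{clarkson}. Prices are chosen by exponential weights \cite{hak}, and speakers by the exponential potential of online load balancing \cite{aspnes}. Sending only the currently significant digits is also used in \cite{ghadiri}. The step that joins these ideas is the following. After the current primal solution is subtracted, the dual function becomes a sum of \emph{nonnegative} terms. A few terms can then stand in for the whole sum at each price, provided that no agent is overweighted on average over the prices.

Section \ref{sec2} states the problem and the assumptions. Section \ref{sec3} presents the algorithm and the main results, which are proved in Section \ref{sec4}. Section \ref{sec5} gives two applications, and Section \ref{sec6} concludes.

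Notation: $\|\cdot\|$ is the Euclidean norm, $\ball$ is the closed unit ball of $\R^p$, and $s_+=\max\{s,0\}$. Constants in $O(\cdot)$ are absolute. Throughout, $m\ge2$ and $0<\epsilon\le1/2$.

\section{Distributed optimization with coupling equality constraints}\label{sec2}

\subsection{Problem statement and dual decomposition}

The agents wish to solve
\begin{equation}\label{cop}
\min_{\{\x_i\in\mathbf X_i\}_{i=1}^m}\ F(\x):=\sum_{i=1}^mf_i(\x_i)
\qquad\text{s.t.}\qquad r(\x):=\sum_{i=1}^m(A_i\x_i-\mathbf b_i)=0,
\end{equation}
where $\mathbf X_i\subseteq\R^{n_i}$, $A_i\in\R^{p\times n_i}$ and $\mathbf b_i\in\R^p$. Only agent $i$ knows $f_i,\mathbf X_i,A_i,\mathbf b_i$. Put
\[
L_i(\x_i,\lambda)=f_i(\x_i)+\lambda^\top(A_i\x_i-\mathbf b_i),\qquad
\psi_i(\lambda)=-\min_{\x_i\in\mathbf X_i}L_i(\x_i,\lambda),\qquad \Psi=\sum_{i=1}^m\psi_i .
\]
The dual problem is to minimize the convex function $\Psi$. If $\x_i$ solves the local problem at the price $\lambda$, then $-L_i(\x_i,\cdot)$ is an affine minorant of $\psi_i$ that is exact at $\lambda$. We call it the \emph{response} of agent $i$ at $\lambda$. It is described by $p+1$ numbers, whatever the value of $n_i$.

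\subsection{Assumptions}

\begin{assumption}\label{A1}
Each $f_i:\R^{n_i}\to\R$ is convex, and each $\mathbf X_i$ is non-empty, convex and compact. The agents have labels $1,\dots,m$. They know $m$, $p$, $\epsilon$ and a constant $G$ such that $\|A_i\x_i-\mathbf b_i\|\le G$ for all $i$ and all $\x_i\in\mathbf X_i$.
\end{assumption}

\begin{assumption}\label{A2}
Strong duality holds for (\ref{cop}), and the agents know $R>0$ such that some dual optimal solution has norm at most $R/2$.
\end{assumption}

Slater's condition implies that such an $R$ exists. A pair $(\x,\lambda)$ with $\x_i\in\mathbf X_i$ and $\|\lambda\|\le R$ is an \emph{$\epsilon$-solution} if
\begin{equation}\label{gap}
F(\x)+R\|r(\x)\|+\Psi(\lambda)\le\epsilon\,mGR .
\end{equation}
Let $F^*$ be the optimal value. We have $\Psi(\lambda)\ge-F^*$, and Assumption \ref{A2} gives $F(\x)-F^*\ge-R\|r(\x)\|/2$. Hence (\ref{gap}) implies
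\[
|F(\x)-F^*|\le\epsilon\,mGR,\qquad \|r(\x)\|\le2\epsilon\,mG .
\]

We consider two communication models. On a \emph{broadcast channel}, also called a blackboard, every bit is seen by all agents, and the bits sent so far determine who speaks next. The cost is the total number of bits. At the end, $\lambda$ is determined by these bits, and agent $i$ computes $\x_i$ from them and its own data. The second model is the network of \cite{nedic,gu}: in round $t$, each agent sends one message to its out-neighbors in a directed graph with edge set $\mathcal E[t]$.

\begin{assumption}\label{A3}
The agents know an integer $B\ge1$ such that, for every $k\ge0$, the graph with edge set $\bigcup_{t=kB}^{(k+1)B-1}\mathcal E[t]$ is strongly connected.
\end{assumption}

Computation is not counted in either model. Whenever a quantity is computed from public data, all agents use the same rule, so they obtain the same result.

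\section{Algorithm and main results}\label{sec3}

\subsection{Selective dual cutting-plane algorithm}

Rescale so that $G=R=1$. Each agent also adds a constant to $f_i$ so that $\psi_i(0)=0$. This does not change the left-hand side of (\ref{gap}). Every $\psi_i$ and every response is now $1$-Lipschitz. Set
\[
\zeta=\epsilon/8,\qquad T=56p,\qquad U=\max\{1,T/\ln m\}.
\]

At a price $\lambda\in\ball$, agent $i$ rounds its response $\ell$ to a \emph{bid} $q_i$. This is a $1$-Lipschitz affine function with $\ell-\zeta\le q_i\le\ell$ on $\ball$. It is obtained by rounding the slope towards zero and lowering the constant term, and it takes $O(p\ln(p/\epsilon))$ bits. The agent also rounds $q_i(\lambda)$ down to a multiple $v_i$ of $\zeta$. Thus
\begin{equation}\label{bid}
q_i\le\psi_i\ \text{ on }\ball,\qquad \psi_i(\lambda)-2\zeta\le v_i\le q_i(\lambda).
\end{equation}

Let $\widehat\psi_i$ be the maximum of the bids that agent $i$ has announced so far. Put $\widehat\Psi=\sum_i\widehat\psi_i$ and $\lb=\min_\ball\widehat\Psi$. By the minimax theorem, there are convex combinations $a_i$ of the announced bids of agent $i$ such that
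\begin{equation}\label{anchor}
\sum_{i=1}^ma_i\ge\lb\quad\text{on }\ball .
\end{equation}
We call them \emph{anchors}. The shifted anchors
\begin{equation}\label{shift}
\tilde a_i=a_i-\frac1m\Big(\sum_{j=1}^ma_j-\lb\Big)
\quad\text{satisfy}\quad
\sum_{i=1}^m\tilde a_i\equiv\lb,\qquad \tilde a_i\le\widehat\psi_i\ \text{ on }\ball .
\end{equation}

Algorithm \ref{alg1} also keeps a price $\widehat\lambda$ and an upper bound $\ub$ on $\Psi(\widehat\lambda)$. One pass through its outer loop is a \emph{phase}. The quantities $\lb$, $\Delta$, $\delta$, $K$ and $\tilde a_i$ stay fixed during a phase.

\begin{algorithm}[!htb]
\caption{Selective Dual Cutting-Plane Algorithm (SDCP)}\label{alg1}
\begin{algorithmic}[1]
\State Initialization: every agent announces its bid at $\lambda=0$; set $\ub=0$, $\widehat\lambda=0$;
\Loop
\State compute $\widehat\Psi$, $\lb$, $a_i$, $\tilde a_i$ and $\Delta=\ub-\lb$; if $\Delta\le\epsilon m$, go to step 17;
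\State set $\delta=\Delta/4$, $K=\{y\in\ball:\widehat\Psi(y)\le\ub+\Delta\}$, $V\equiv0$, and $w_i=0$ for all $i$;
\For{$t=1,\dots,T$}
\State let $\lambda[t]$ be the mean of the density proportional to $e^{-V/\delta}$ on $K$;
\State each agent forms $q_i,v_i$ at $\lambda[t]$, and $d_i=(v_i-\tilde a_i(\lambda[t]))_+$;
\State call agent $i$ \emph{eligible} if $d_i\ge\delta\,e^{w_i/U}/\sum_je^{w_j/U}$;
\State let $S$ be the $\lceil m/U\rceil$ eligible agents with the largest $d_i$ (all, if fewer);
\State the agents in $S$ announce their bids $q_i$;
\If{$U\sum_{i\in S}d_i<\delta$} set $\ub=\lb+3\Delta/4$, $\widehat\lambda=\lambda[t]$, and end the phase;
\EndIf
\State set $u=\delta/\sum_{i\in S}d_i$, and $w_i=w_i+u$ for $i\in S$;
\State set $V=V+u\sum_{i\in S}(q_i-\tilde a_i)_+$;
\EndFor
\EndLoop
\State Output: $\widehat\lambda$, and for each $i$ the convex combination $\widehat\x_i$ of its local solutions that has the same weights as $a_i$.
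\end{algorithmic}
\end{algorithm}

Ties in step 9 are broken by label. On a broadcast channel, all agents send the scalars $v_i$ in step 7, so everybody knows $S$.

\medskip\noindent{\bf Remark 1.} i) Up to rounding, $d_i$ is the amount by which agent $i$ could improve on its shifted anchor at the current price. A cutting-plane method would now collect all $m$ bids. Here only $\lceil m/U\rceil$ agents speak, and their bids are magnified by the factor $u\le U$.

ii) A magnified bid does not give a valid cut by itself. The load $w_i$ records the total weight given to agent $i$, and step 8 makes it harder for a loaded agent to speak. All loads stay below $3T$, so the cuts are valid on average, up to a factor $3$. Losing a constant factor is harmless, because the terms $\widehat\psi_i-\tilde a_i$ are nonnegative and a phase only has to close a fixed fraction of the gap.

\subsection{Main results}

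The first theorem counts announcements.

\begin{theorem}\label{th1}
Under Assumptions \ref{A1} and \ref{A2}, Algorithm \ref{alg1} stops with an $\epsilon$-solution. It uses $O(p\ln(1/\epsilon))$ prices, and the number of announced bids is
\[
O\big((p+m\ln m)\ln(1/\epsilon)\big).
\]
On a broadcast channel it also sends $O(mp\ln(1/\epsilon))$ scalars, and its total cost is $O(p(p+m\ln m)\ln(1/\epsilon)\ln(p/\epsilon))$ bits.
\end{theorem}

By running Algorithm \ref{alg1} repeatedly at low precision, we obtain a bit count that is linear in $\ln(1/\epsilon)$. In this protocol the agents solve more general local convex problems than the one that defines $\psi_i$.

\begin{theorem}\label{th2}
(Upper bound) Under Assumptions \ref{A1} and \ref{A2}, a deterministic protocol finds an $\epsilon$-solution on a broadcast channel with
\[
O\big(p\,(p+m\ln m)\,\ln(mp)\,\ln(mp/\epsilon)\big)\ \text{ bits.}
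\]
\end{theorem}

\begin{theorem}\label{th3}
(Lower bound) Suppose that a broadcast protocol, possibly with shared randomness, sends at most $C$ bits and finds an $\epsilon$-solution with probability at least $2/3$ on every problem satisfying Assumptions \ref{A1} and \ref{A2} with $G=R=1$. Then
\[
C\ \ge\ \Big\lfloor\frac m2\Big\rfloor\,p\,\log_2\frac1{12\epsilon\sqrt m}-3 .
\]
\end{theorem}

\noindent{\bf Remark 2.} i) If $\epsilon\le1/(144m)$, then $1/(12\epsilon\sqrt m)\ge\epsilon^{-1/2}$. If also $m\ge p$, the broadcast complexity therefore lies between $\Omega(mp\ln(1/\epsilon))$ and $O(mp\ln^2m\,\ln(1/\epsilon))$.

ii) If $m\le p$, the upper bound is $p^2$ up to logarithmic factors. This is the order of the classical upper bound for two agents \cite{tl}. We do not prove that the term $p^2$ is necessary.

\begin{theorem}\label{th4}
(Time-varying directed graphs) Under Assumptions \ref{A1}--\ref{A3}, the agents can find an $\epsilon$-solution in
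\[
O\big(mB\,(p+m\ln m)\ln(1/\epsilon)\big)
\]
rounds. Each message contains at most one bid, one scalar and one label. The agents do not need to know their out-degrees.
\end{theorem}

\noindent{\bf Remark 3.} The bounds of \cite{gu} decay like $\ln t/\sqrt t$, with network constants whose stated estimates are exponential in $mB$. On the other hand, that method needs no labels and no knowledge of $m$ or $B$, and it uses very little memory and computation. Here every agent stores the announced bids and computes means of log-concave densities. We do not claim that the number of rounds in Theorem \ref{th4} is optimal.

\section{Proof of main results}\label{sec4}

We use three published facts.

\begin{lemma}\label{facts}
(a) {\rm\cite[Lemma 5.12]{lv}} Let $Y$ have a log-concave density on $\R^p$. If $n\ne0$, $s\ge0$ and $\sigma$ is the standard deviation of $n^\top Y$, then $\Pr(n^\top(Y-\mathbb EY)\ge s\sigma)\ge1/e-s$.

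(b) {\rm\cite[Theorem 4.1]{kls}} Let $z$ and $\Sigma$ be the mean and covariance of the uniform distribution on a convex body $K\subset\R^p$. Then $z+\Sigma^{1/2}\ball\subseteq K\subseteq z+(p+1)\Sigma^{1/2}\ball$.

(c) {\rm\cite{bc}} Let $\mathcal M(Y)$ be the essential supremum of the density of $Y$. For independent random vectors $Y_1,\dots,Y_k$ in $\R^p$ with bounded densities,
\[
\mathcal M(Y_1+\dots+Y_k)^{-2/p}\ge e^{-1}\sum_j\mathcal M(Y_j)^{-2/p}.
\]
\end{lemma}

\subsection{Analysis of Algorithm \ref{alg1}}

The next two lemmas show that the selection rule misses nothing and overweights nobody.

\begin{lemma}\label{stop}
If the test in step 11 succeeds, then $\Psi(\lambda[t])\le\lb+3\Delta/4$.
\end{lemma}
{\bf Proof.} The thresholds in step 8 add up to $\delta$, so the $d_i$ of the ineligible agents add up to at most $\delta$. The set $S$ contains either all eligible agents, or the largest $\lceil m/U\rceil$ among at most $m$ of them. In both cases the $d_i$ of the eligible agents add up to at most $U\sum_{i\in S}d_i<\delta$. By (\ref{bid}) and (\ref{shift}),
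\[
\Psi(\lambda[t])-\lb=\sum_i\big(\psi_i(\lambda[t])-\tilde a_i(\lambda[t])\big)\le\sum_id_i+2m\zeta\le2\delta+\frac{\epsilon m}4\le\frac{3\Delta}4 .\qquad\qed
\]

It follows that $\lb\le\min_\ball\Psi\le\Psi(\widehat\lambda)\le\ub$ at all times. Also, $\lb$ and $\widehat\Psi$ never decrease, and $\ub$ never increases. Hence $\Delta$ never increases, and the sets $K$ of successive phases are nested.

\begin{lemma}\label{load}
Throughout a phase, $w_i\le3T$ for all $i$.
\end{lemma}
{\bf Proof.} Whenever step 13 is reached, $u\le U$. If $U=1$, this gives $w_i\le T$. Otherwise $U=T/\ln m$. Let $\Phi=\sum_je^{w_j/U}$, which equals $m$ at the start of the phase. We have $e^s\le1+2s$ on $[0,1]$, and the agents in $S$ are eligible. So step 13 increases $\Phi$ by at most
\[
\frac{2u}U\sum_{i\in S}e^{w_i/U}\le\frac{2u}U\cdot\frac\Phi\delta\sum_{i\in S}d_i=\frac2U\,\Phi .
\]
Therefore $\Phi\le me^{2T/U}$, and $w_i\le U\ln m+2T=3T$. \qed

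\begin{lemma}\label{phase}
Let primes denote the quantities computed from all bids available at the end of a phase. Then $\Delta'\le(1-1/192)\Delta$ or $\vol K'\le2^{-p}\vol K$. Moreover, $\vol K\ge\epsilon^p\vol\ball$ in every phase that is executed.
\end{lemma}
{\bf Proof.} Let $y^\circ$ minimize $\widehat\Psi$ over $\ball$. Since $\widehat\Psi$ is $m$-Lipschitz, it is at most $\lb+2\epsilon m\le\ub+\Delta$ on $y^\circ+\epsilon(\ball-y^\circ)$. This proves the last claim.

If the phase ends in step 11, then $\Delta'\le3\Delta/4$. So suppose that all $T$ iterations are completed. Let $g_t$ be the function added to $V$ in iteration $t$, and put
\[
Z_t=\int_K\exp\Big(-\sum_{s\le t}g_s(y)/\delta\Big)dy .
\]
The function $g_t$ is convex and nonnegative. By (\ref{bid}), $g_t(\lambda[t])\ge u\sum_{i\in S}d_i=\delta$. Hence $g_t\ge\delta$ on a closed halfspace containing $\lambda[t]$. The density in step 6 is log-concave, so Lemma \ref{facts}(a) gives
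\[
Z_t/Z_{t-1}\le1-e^{-1}(1-e^{-1})\le e^{-1/4}.
\]
Thus $Z_T\le e^{-T/4}\vol K$.

Next we compare $V=\sum_tg_t$ with the new model. By (\ref{shift}), $\widehat\psi'_i-\tilde a_i\ge0$ on $\ball$. So every announced bid satisfies $(q_i-\tilde a_i)_+\le\widehat\psi'_i-\tilde a_i$ there. Lemma \ref{load} now yields the key inequality
\begin{equation}\label{key}
V\le\sum_iw_i(\widehat\psi_i'-\tilde a_i)\le3T\,(\widehat\Psi'-\lb)\quad\text{on }\ball .
\end{equation}

If $\lb'\ge\lb+\Delta/192$, we are done. Otherwise let $y'$ minimize $\widehat\Psi'$ over $\ball$, and put $Q=y'+(K'-y')/384$. On $K'$ we have $\widehat\Psi'-\lb\le2\Delta$. By convexity, on $Q$,
\[
\widehat\Psi'-\lb\le\frac\Delta{192}+\frac{2\Delta}{384}=\frac\delta{24}.
\]
Hence $Q\subseteq K$, and (\ref{key}) gives $V/\delta\le T/8$ on $Q$. Consequently
\[
384^{-p}\,e^{-T/8}\vol K'\le Z_T\le e^{-T/4}\vol K .
\]
Since $T/8=7p$ and $384e^{-7}<1/2$, the lemma follows. \qed

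\medskip\noindent{\bf Proof of Theorem \ref{th1}}: Initially $\Delta\le m+2m\zeta\le2m$ and $K\subseteq\ball$. By Lemma \ref{phase}, the algorithm stops after $O(\ln(1/\epsilon))$ phases. A phase uses at most $T$ prices and at most
\begin{equation}\label{count}
T\lceil m/U\rceil\le T+m\ln m
\end{equation}
bids. Each price causes $m$ scalars of $O(\ln(1/\epsilon))$ bits to be sent. This gives all the stated counts.

Each bid lies below its response on $\ball$, and $L_i$ is convex in $\x_i$. Hence $-L_i(\widehat\x_i,\cdot)\ge a_i$ on $\ball$. By (\ref{anchor}),
\[
F(\widehat\x)+\|r(\widehat\x)\|=\max_{y\in\ball}\sum_iL_i(\widehat\x_i,y)\le-\lb .
\]
Together with $\Psi(\widehat\lambda)\le\ub$ and $\ub-\lb\le\epsilon m$, this is (\ref{gap}). \qed

\medskip\noindent{\bf Remark 4.} The bounds on $\lb$, $\ub$ and the number of phases used only (\ref{bid}), the equalities $\psi_i(0)=0$, and the fact that the bids are $1$-Lipschitz. So the algorithm applies to arbitrary convex $1$-Lipschitz functions $\psi_i$, with $1$-Lipschitz supporting affine functions as responses. It finds $\widehat\lambda\in\ball$, and it leaves each agent with a convex combination of its responses. The sum of these combinations is at least $\Psi(\widehat\lambda)-\epsilon m$ on $\ball$.

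\medskip\noindent{\bf Proof of Theorem \ref{th4}}: Divide time into intervals of $mB$ rounds. In one interval, some agents put forward a candidate message. In each round, every agent sends the best candidate it has seen in this interval, with respect to a fixed total order. By Assumption \ref{A3}, the set of agents that hold the overall best candidate grows in every block of $B$ rounds, until it contains everybody. So at the end of the interval all agents know the best candidate, or know that there is none.

The initialization takes $m$ intervals. In steps 8--10, each agent can decide whether it is eligible, because the loads and the anchors are public. Use $\lceil m/U\rceil$ intervals. In each of them, the eligible agents that have not yet been selected put forward $(d_i,i,q_i)$, where $d_i$ is encoded by $v_i$, and candidates are ordered by $d_i$ and then by label. Afterwards everybody knows $S$ and the values $d_i,q_i$ for $i\in S$. Nothing else is needed in steps 11--14. The bound follows from (\ref{count}). \qed

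\subsection{Reducing the precision of the messages}

We turn to Theorem \ref{th2}. The plan is to enclose the nearly optimal prices in a well-fitting ellipsoid, and to send all affine functions in coordinates adapted to it. Put $N=2mp$.

Add a virtual agent $0$, simulated by agent $1$, with $\psi_0(y)=3m(\|y\|-1)_+$. In this subsection sums run over $i=0,\dots,m$, and \emph{minorants} are affine and valid on all of $\R^p$. Let $\Psi^+=\Psi+\psi_0$, and let $\Pi$ be the projection onto $\ball$. The function $\Psi^+$ is $4m$-Lipschitz, and
\begin{equation}\label{proj}
\Psi^+(y)\ge\Psi(\Pi y)+2m\|y-\Pi y\| .
\end{equation}
So its minimum is $\Psi^*=\min_\ball\Psi$, attained at some $y^*\in\ball$. The compact convex set $\mathcal S(\Delta)=\{y:\Psi^+(y)\le\Psi^*+\Delta\}$ contains the ball of radius $\Delta/(4m)$ around $y^*$.

For an ellipsoid $E$, let $sE$ be its dilation by $s$ about its center. For an affine function $\ell$, let $\|\ell\|_E=\max_E|\ell|$. Then $\|\ell\|_{sE}\le s\|\ell\|_E$ for $s\ge1$. If $\|\ell\|_E\le N^{O(1)}\eta$ for a public $\eta$, then $\ell$ can be sent to accuracy $\eta$ in this norm with $O(p\ln N)$ bits. Set
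\[
\kappa=10\sqrt p\,(p+1),\qquad \xi=\frac1{192\,\kappa(m+1)N}.
\]

A \emph{state at level $\Delta$} consists of a public ellipsoid $E\supseteq\mathcal S(\Delta)$, minorants $a_i\le\psi_i$ held by the agents, and public affine functions $\bar a_i$, such that
\begin{equation}\label{state}
\Big\|\sum_ia_i-\Psi^*\Big\|_E\le\Delta,\qquad \|a_i-\bar a_i\|_E\le\xi\Delta .
\end{equation}

\begin{lemma}\label{round}
From a state at level $\Delta$, the agents can compute public ellipsoids $E_0\subseteq E$ and $E'=\kappa E_0\supseteq\mathcal S(\Delta)$ such that $\psi_i-a_i\le2\Delta$ on $E_0$ for all $i$. For some integer $c\ge0$, this costs $O((c+1)(m+p\ln N))$ bits, and $\vol E'\le(p+1)^p(4/5)^c\vol E$.
\end{lemma}
{\bf Proof.} We use shallow cuts, as in \cite{gls}. Start with $K=E$. Choose coordinates in which the uniform distribution on $K$ has mean $0$ and identity covariance. Each agent sends one bit, which tells whether $\psi_i-a_i>2\Delta$ at one of the $2p$ points $\pm e_j/10$.

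Suppose that this happens for agent $i$ at the point $y$, and take the first such agent. All the terms $\psi_j-a_j$ are nonnegative, so (\ref{state}) gives $\psi_i-a_i\le\Psi^+-\sum_ja_j\le2\Delta$ on $\mathcal S(\Delta)$. A normalized subgradient $n$ of $\psi_i-a_i$ at $y$ therefore satisfies $n^\top y'\le n^\top y\le1/10$ for all $y'\in\mathcal S(\Delta)$. The agent sends $\bar n$ with $\|\bar n-n\|\le1/(20(p+1))$, using $O(p\ln N)$ bits. By Lemma \ref{facts}(b), $\bar n^\top y'\le0.15$ on $\mathcal S(\Delta)$. Intersect $K$ with this halfspace. Since $\|\bar n\|\ge0.97$, Lemma \ref{facts}(a) shows that at least a fraction $1/e-0.16>1/5$ of the volume is removed. Then repeat.

The set $K$ always contains $\mathcal S(\Delta)$, so the process stops, say after $c$ cuts. In the final coordinates, take $E_0=\ball/(10\sqrt p)$ and $E'=(p+1)\ball$. The ball $E_0$ lies in the convex hull of the points $\pm e_j/10$, so $\psi_i-a_i\le2\Delta$ on it. The other claims follow from $\ball\subseteq K\subseteq E'$. \qed

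\begin{lemma}\label{refine}
In the situation of Lemma \ref{round}, let $z$ be the center of $E'$. Let $g$ be a public affine function with $g(z)=0$ and $\|g\|_{E'}\le\Delta/3$. Put
\[
c_g=\min(\Psi^+-g),\qquad \eta=\frac\Delta{16N},\qquad M=6\kappa(m+1)\Delta .
\]
Then $|c_g-\Psi^*|\le\Delta/3$. With $O(p(p+m\ln m)\ln^2N)$ bits, the agents can find minorants $a'_i\le\psi_i$ such that
\[
\|a'_i-a_i\|_{E'}\le M,\qquad \Big\|\sum_ia'_i-g-c_g\Big\|_{E'}\le\eta .
\]
\end{lemma}
{\bf Proof.} The convex function $\Psi^+-g$ is at least $\Psi^*+2\Delta/3$ on the boundary of $\mathcal S(\Delta)$, and at most $\Psi^*+\Delta/3$ at $y^*$. So it has a global minimizer $y_g\in\mathcal S(\Delta)\subseteq E'$, and $|c_g-\Psi^*|\le\Delta/3$. By the sum rule for subdifferentials at $y_g$, there are minorants $\ell_i\le\psi_i$ with $\sum_i\ell_i=g+c_g$.

On $E_0$, each $\ell_i-a_i$ is at most $2\Delta$. By (\ref{state}), their sum is at least $-2\Delta$ there. Hence $\|\ell_i-a_i\|_{E_0}\le2(m+1)\Delta$, and so $\|\ell_i-a_i\|_{3E'}\le M$. In other words, $\ell_i$ belongs to the compact convex set
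\[
\mathcal A_i=\{\ell\text{ affine}:\ \ell\le\psi_i,\ \|\ell-a_i\|_{3E'}\le M\},
\]
which agent $i$ knows. Let $\bar a=\sum_i\bar a_i$. Since $E_0\subseteq E$,
\begin{equation}\label{abar}
\Big\|\bar a-\sum_ia_i\Big\|_{3E'}\le3\kappa(m+1)\xi\Delta=\eta/4 .
\end{equation}
Define the convex functions
\[
\chi_i(y)=\max_{\ell\in\mathcal A_i}\ \big(\ell(y)-a_i(y)\big)+\frac{\bar a(y)-g(y)}{m+1}.
\]
Choosing $\ell=\ell_i$ shows that $\sum_i\chi_i\ge c_g-\eta/4$ on $3E'$.

Use coordinates in which $3E'$ is the unit ball. All the affine functions that define $\chi_i$ then have slope at most a public constant $\Lambda=N^{O(1)}\Delta$. Indeed, $\ell-a_i$ has slope at most $M$, and $\bar a-\Psi^*$ and $g$ are at most $2\Delta$ in absolute value on $E_0$. Apply Remark 4 to the $m+1$ functions $(\chi_i-\chi_i(z))/\Lambda$, with accuracy $\eta/(2(m+1)\Lambda)=N^{-O(1)}$. By Theorem \ref{th1}, the cost is as claimed. Since $\mathcal A_i$ is convex, agent $i$ obtains $a_i'\in\mathcal A_i$ such that
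\[
\sum_i(a'_i-a_i)+\bar a-g\ \ge\ c_g-\eta/4-\eta/2\quad\text{on }3E' .
\]
By (\ref{abar}), the affine function $h=\sum_ia_i'-g-c_g$ satisfies $h\ge-\eta$ on $3E'$. Also $h(y_g)\le0$, because $\sum_ia_i'\le\Psi^+$. For $y\in E'$, the point $2y_g-y$ lies in $3E'$. Hence $h(y)=2h(y_g)-h(2y_g-y)\le\eta$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th2}}: The protocol has two stages.

\emph{Stage 1: finding the price.} Start with $\Delta=4m$ and $E=3\ball$. Let $a_0=0$, and let $a_i$ be the response at $0$ for $i\ge1$. By (\ref{proj}), $\mathcal S(\Delta)\subseteq E$. Since $|\Psi^*|\le m$, we have a state once the approximations $\bar a_i$ are sent.

While $\Delta>\epsilon/8$, apply Lemma \ref{round}, and then Lemma \ref{refine} with $g=0$. Each agent sends $a_i'-\bar a_i$ to accuracy $\xi\Delta/N$ on $E'$. This takes $O(p\ln N)$ bits, because $\|a_i'-\bar a_i\|_{E'}\le M+\kappa\xi\Delta$. The result is a state at level $\Delta/N$ with ellipsoid $E'$.

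When $\Delta\le\epsilon/8$, apply Lemma \ref{round} once more and put $\lambda=\Pi z$. By (\ref{proj}), Lemma \ref{round} and (\ref{state}),
\begin{equation}\label{price}
\Psi(\lambda)\le\Psi^+(z)\le\Psi^*+(2m+3)\Delta .
\end{equation}
From now on this last state and the ellipsoid $E'$ are kept fixed. Note that $\Delta>\epsilon/(8N)$.

\emph{Stage 2: removing the constraint violation.} The sum of the minorants is nearly constant on $E'$. But $E'$ may be very thin, and we need near-constancy on $\ball$. We construct minorants $b_i\le\psi_i$ and public approximations $\bar b_i$. Write $\sum_ib_i=\beta+\rho$, where $\beta$ is a constant and $\rho(z)=0$. Define $\bar\rho$ from $\sum_i\bar b_i$ in the same way. Start with $b_i=a_i$, $\bar b_i=\bar a_i$ and $\omega=1$, and repeat the following steps.
\begin{itemize}
\item Apply Lemma \ref{refine} with $g=-(1-\omega)\bar\rho/\omega$.
\item Replace $b_i$ by $(1-\omega)b_i+\omega a_i'$, and then replace $\omega$ by $\omega/N$.
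\item Each agent sends $b_i-\bar b_i$ to accuracy $\omega\eta/(m+1)$ on $E'$, and $\bar b_i$ is updated.
\end{itemize}
We claim that after each iteration
\begin{equation}\label{inv}
\beta\ge\Psi^*-\Delta,\quad \|\rho\|_{E'}\le\frac{\omega\Delta}4,\quad
\|b_i-a_i\|_{E'}\le M,\quad \|b_i-\bar b_i\|_{E'}\le\frac{\omega\eta}{m+1}.
\end{equation}

Consider one iteration, and let $\omega$ denote the value at its start. In the first iteration $g=0$, and the old $b_i$ get weight zero. In later iterations, (\ref{inv}) gives $\|\rho-\bar\rho\|_{E'}\le\omega\eta$. Hence $\|g\|_{E'}\le\Delta/4+\eta\le\Delta/3$, and Lemma \ref{refine} applies. With $h$ as in its proof, the new $\rho$ is
\[
(1-\omega)(\rho-\bar\rho)+\omega\,(h-h(z)).
\]
Its norm is at most $2\omega\eta\le(\omega/N)\Delta/4$. The new $\beta$ is $(1-\omega)\beta+\omega(c_g+h(z))\ge\Psi^*-\Delta$. The third inequality in (\ref{inv}) is preserved by convexity, and the fourth holds by construction. The function sent by agent $i$ has norm at most $2\omega M+\omega\Delta$, so it takes $O(p\ln N)$ bits. This proves the claim.

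Stop when $\omega\le\Delta/(4m)$. The ellipsoid $E'$ contains the ball of radius $\Delta/(4m)$ around $y^*\in\ball$. So $\rho$ has slope at most $m\omega$, and $|\rho|\le\omega\Delta/4+2m\omega\le\Delta$ on $\ball$. Since $b_0\le\psi_0=0$ on $\ball$, we obtain
\[
\sum_{i=1}^mb_i\ge\Psi^*-2\Delta\quad\text{on }\ball .
\]
For $i\ge1$, the minimax theorem gives
\[
\max_{\x_i\in\mathbf X_i}\inf_{y\in\R^p}\big(-L_i(\x_i,y)-b_i(y)\big)=\inf_{y\in\R^p}\big(\psi_i(y)-b_i(y)\big)\ge0 .
\]
So agent $i$ can choose $\x_i\in\mathbf X_i$ with $-L_i(\x_i,\cdot)\ge b_i$. Then $F(\x)+\|r(\x)\|\le-\Psi^*+2\Delta$. By (\ref{price}), the left-hand side of (\ref{gap}) is at most $(2m+5)\Delta\le\epsilon m$.

\emph{Cost.} Each stage has $O(\ln(N/\epsilon)/\ln N)$ iterations. The calls of Lemma \ref{refine} and the updates therefore cost $O(p(p+m\ln m)\ln N\ln(N/\epsilon))$ bits. Every ellipsoid $E'$ contains a ball of radius $\epsilon/(32mN)$. Multiplying the volume bounds of Lemma \ref{round} over Stage 1 shows that the total number of cuts is $O(p\ln(N/\epsilon))$. They cost $O(p(m+p\ln N)\ln(N/\epsilon))$ bits, which is within the stated bound. \qed

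\subsection{The lower bound}

\noindent{\bf Proof of Theorem \ref{th3}}: Let $k=\lfloor m/2\rfloor\ge m/3$, and take all $f_i=0$. For $i\le k$, let $A_i=0$ and $\mathbf X_i=[-1,1]$, and let the demands $\mathbf b_i$ be independent and uniform on $\frac12\ball$. For $i>k$, let $\mathbf X_i=\ball$, $A_i=I$ and $\mathbf b_i=0$. Slater's condition holds, $F^*=0$, and $0$ is a dual solution. So Assumptions \ref{A1} and \ref{A2} hold with $G=R=1$. Since $\Psi\ge0$, an $\epsilon$-solution satisfies
\begin{equation}\label{sum}
\Big\|\sum_{i>k}\x_i-\sum_{i\le k}\mathbf b_i\Big\|\le\epsilon m .
\end{equation}

Fix the random choices of the protocol so that (\ref{sum}) holds with probability at least $2/3$ over the demands. The agents $i>k$ have no random data, so the transcript determines $\sum_{i>k}\x_i$. There are at most $2^C$ transcripts. Those of probability less than $2^{-C}/6$ have total probability at most $1/6$.

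Consider a transcript of probability $\mu\ge2^{-C}/6$. The demands that produce it form a product set, because each bit depends only on the earlier bits and on the speaker's data. Given this transcript, the $\mathbf b_i$ are therefore independent and uniform on sets of volume $\mu_i2^{-p}\vol\ball$, where $\prod_i\mu_i=\mu$. By Lemma \ref{facts}(c) and the inequality between arithmetic and geometric means, the conditional density of $\sum_{i\le k}\mathbf b_i$ is at most
\[
(e/k)^{p/2}\,\frac{2^p}{\vol\ball}\,\mu^{-1/k}.
\]
The conditional probability of (\ref{sum}) is thus at most
\[
\big(2\epsilon m\sqrt{e/k}\big)^p\mu^{-1/k}\le(6\epsilon\sqrt m)^p\,(6\cdot2^C)^{1/k}.
\]
The right-hand side must be at least $2/3-1/6=1/2$. Hence $(6\cdot2^C)^{1/k}\ge(12\epsilon\sqrt m)^{-p}$, and the theorem follows. \qed

\section{Applications}\label{sec5}

\subsection{Economic dispatch}

The dispatch problem considered in \cite{gu} has a single balance constraint. Over a horizon of $p$ periods there are $p$ of them, and each $\mathbf X_i$ also contains the ramping or storage limits of unit $i$. A bid is then a complete schedule together with its cost. Suppose that the costs and the limits are convex, and that $m\ge p$. A cutting-plane method asks every unit for $O(p\ln(1/\epsilon))$ schedules. By Theorem \ref{th1}, the average unit needs to submit only $O(\ln m\ln(1/\epsilon))$ schedules, together with one scalar per price. The number of local problems solved is of the same order in both methods. This comparison concerns worst-case guarantees; we report no numerical experiments.

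\subsection{Sums of convex functions}

Algorithm \ref{alg1} also separates the roles of values and subgradients in finite-sum minimization.

\begin{corollary}
Let $\psi_1,\dots,\psi_m$ be convex and $1$-Lipschitz on $\R^p$. A point of $\ball$ that minimizes $\frac1m\sum_i\psi_i$ over $\ball$ to within $\epsilon$ can be found

(a) deterministically, with $O((p+m\ln m)\ln(1/\epsilon))$ subgradients and $O(mp\ln(1/\epsilon))$ values of individual terms;

(b) with any prescribed probability less than $1$, from $O(p(p+m\ln m)\ln(1/\epsilon))$ exact values of individual terms and no subgradients.
\end{corollary}
{\bf Proof.} For (a), apply Remark 4 with $v_i=\psi_i(\lambda[t])$, and compute a subgradient only when a bid is announced.

For (b), take $v_i=\psi_i(\lambda[t])-\zeta$, and form each announced bid by randomized finite differences, as in \cite{lsv}. Draw $y$ uniformly from the cube of half-width $\tau=\zeta/(8\sqrt p)$ centered at $\lambda[t]$. For a small $\theta>0$, put $s_j=(\psi_i(y+\theta e_j)-\psi_i(y))/\theta$. If $s^\circ$ is a subgradient at $y$, convexity gives
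\[
0\le s_j-s_j^\circ\le\big(\psi_i(y+\theta e_j)-2\psi_i(y)+\psi_i(y-\theta e_j)\big)/\theta .
\]
Integrating over the $j$th coordinate and using the Lipschitz bound shows that the right-hand side has expectation at most $\theta/\tau$. Choose $\theta$ so small that, with the prescribed probability, $\|s-s^\circ\|\le\zeta/12$ for all the bids allowed by Theorem \ref{th1}. Project $s$ onto $\ball$, and put
\[
q_i(y')=\psi_i(y)+s^\top(y'-y)-\zeta/4 .
\]
Since $\|y'-y\|\le3$ for $y'\in\ball$, we have $q_i\le\psi_i$ on $\ball$. Since $\|y-\lambda[t]\|\le\zeta/8$, we have $q_i(\lambda[t])\ge v_i$. Thus (\ref{bid}) holds, and each bid costs $p+1$ values. \qed

\medskip
Applying the derivative-free method of \cite{lsv} to the whole sum would take of order $mp^2$ values of individual terms, up to logarithmic factors. Part (b) replaces this by $mp+p^2$.

\section{Conclusions}\label{sec6}

For convex problems with $m$ agents and $p$ coupling constraints, we showed that the agents need to announce only about $m+p$ local solutions, up to logarithmic factors in $m$ and $1/\epsilon$. For $m\ge p$ and $\epsilon\le1/(144m)$, this determines the number of bits needed on a broadcast channel up to a factor $O(\ln^2m)$. The same algorithm converges geometrically over time-varying directed graphs when the agents are labeled and know $m$ and $B$. Three questions are not settled here: whether $p^2$ bits are necessary when $m\ll p$, whether the bound survives when each recipient of a message is charged separately, and whether the public computations can be made cheap enough for practice.

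\end{document}
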